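# The Complexity of Euclidean Frank-Wolfe Algorithms, up to Three Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case number of linear minimizations needed to find a feasible $\varepsilon$-minimizer of a convex $L$-smooth function over a compact convex set of diameter $D$. It differs from $\lceil \pi^2LD^2/(16\varepsilon)\rceil$ by at most three. The norm is Euclidean, the dimension is unrestricted, and the function is smooth and can be queried on the whole space. The upper bound comes from an optimistic Frank-Wolfe algorithm with sine weights. It needs $L$ and the number of iterations in advance, uses one gradient and one linear minimization per iteration, and has a computable primal-dual gap. The lower bound holds even for randomized algorithms and a known quadratic objective. We also consider methods that stay in the convex hull of the points found and use only linear combinations of gradients taken there as oracle directions. They need $(1-o(1))LD^2/\varepsilon$ calls, and open-loop Frank-Wolfe matches this. Thus short steps, line search, heavy-ball momentum and fully corrective steps all miss the optimal complexity by a factor of at least $16/\pi^2$, asymptotically.

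## 1. Introduction

Consider the problem
$$\min_{x\in\mathcal X} f(x),$$
where $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth in the Euclidean norm, and $\mathcal X$ is compact and convex with diameter at most $D$. The set is available through a starting point $x_0\in\mathcal X$ and a linear minimization oracle (LMO), which maps a direction $q$ to a minimizer of $\langle q,\cdot\rangle$ over $\mathcal X$.

After $T$ oracle calls, the Frank-Wolfe (FW) algorithm (Frank & Wolfe, 1956; Levitin & Polyak, 1966) has error at most $2LD^2/(T+2)$. The standard lower bound, from a quadratic on the simplex, is about $LD^2/(4T)$ (Jaggi, 2013; Lan, 2013). These bounds leave a factor of eight undecided. They do not say whether FW is an optimal algorithm, whether any of its variants is better in the worst case, or whether the simplex is the hardest set.

Martínez-Rubio & Pokutta (2025) ask how a FW algorithm can exploit smoothness other than through the descent lemma. They propose predicting the next gradient, and choosing steps to reduce a computable primal-dual gap. Their optimistic algorithm does well in experiments, but the guarantees for both proposals are about $4LD^2/T$. We determine how much can be gained in the worst case, both by methods of this kind and by arbitrary algorithms.

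### Contribution

**An Optimal Frank-Wolfe Algorithm.** Given $L$ and $T\ge4$, our algorithm uses $T$ gradients and $T$ LMO calls and returns a feasible point with error at most
$$\frac{\pi^2}{16}\cdot\frac{LD^2}{T-3}.$$
It stores a constant number of vectors, and it may evaluate gradients outside $\mathcal X$. The same bound holds for a primal-dual gap that can be computed from function values and one further LMO call (Theorem 3.1).

**A Matching Lower Bound.** In sufficiently high dimension, every algorithm that makes $T$ LMO calls and returns a feasible point has worst-case error at least
$$\frac{\pi^2}{16}\cdot\frac{LD^2}{T+3}.$$
The algorithm may be randomized and may know $f$ completely (Theorem 4.1). Unlimited gradient evaluations, memory and computation therefore save at most six LMO calls over our algorithm, at any accuracy.

**The Limit of the Usual Variants.** For methods that stay in the convex hull of the points found, and call the LMO on linear combinations of gradients taken in that hull, the optimal error is $(1+o(1))LD^2/T$ (Proposition 2.2 and Theorem 4.3). Open-loop FW attains it. No step-size rule, corrective step or gradient momentum within this class improves the leading term.

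### Related Work

For unconstrained smooth convex minimization, exact complexity was obtained through performance estimation (Drori & Teboulle, 2014), the optimized gradient method (Kim & Fessler, 2016), and the lower bound of Drori (2017). Our main result is a counterpart for the LMO. Taylor et al. (2017) computed the worst case of open-loop FW numerically and found that the classical bound is not tight. Grimmer & Liu (2026), working on strongly convex sets, point to exactly minimax optimal LMO algorithms and hard instances as an open direction.

Lower bounds beyond the simplex include those of Grimmer & Liu (2026) and Pokutta (2026a) for strongly convex sets, the latter for randomized methods, and Pokutta (2026b) for smooth sets. Zhao (2026) studies active-hull methods under Hölder smoothness. We use the standard resisting-oracle argument and its randomized form (Woodworth & Srebro, 2016). The new part of our lower bounds is the choice of instances.

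On the algorithmic side, the closest work is that of Martínez-Rubio & Pokutta (2025), from which we take gradient hints and the primal-dual viewpoint. Our certificate strengthens the heavy-ball lower bound used there and by Li et al. (2021). Gradients at look-ahead points appear in Lan (2013) and Lan & Zhou (2016). Tracking $f-\|\nabla f\|^2/(2L)$ instead of $f$ comes from analyses of the optimized gradient method (Park et al., 2023). We found the algorithm by first studying an idealized subspace search, a design principle due to Drori & Taylor (2020), although the proofs below do not use it.

## 2. Preliminaries and Groundwork

All norms are Euclidean. An *instance* consists of $f$, $\mathcal X$ and $x_0$ as above, together with an LMO, which may break ties in any fixed way. We write $f^*=\min_{\mathcal X}f$. Convexity and $L$-smoothness on $\mathbb R^d$ give, for all $x,y$,
$$\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2; \tag{1}$$
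see Nesterov (2018, Theorem 2.1.5).

An *algorithm* may know $f$, $L$, $D$, $T$ and $x_0$. It learns about $\mathcal X$ only through at most $T$ LMO calls, with answers $v_1,\dots,v_T$, and then returns a point. An infeasible output counts as infinite error. Let $\mathcal E(T)$ be the smallest worst-case error of a deterministic algorithm, where the worst case is over all dimensions and instances.

**Definition 2.1.** Let $H_t=\operatorname{conv}\{x_0,v_1,\dots,v_t\}$. An algorithm is a *hull method* if the direction of its $t$-th LMO call lies in $\operatorname{span}\{\nabla f(x):x\in H_{t-1}\}$ for every $t$, and its output lies in $H_T$.

FW with any step sizes in $[0,1]$ is a hull method. So are heavy-ball FW and the away-step, pairwise and fully corrective variants (Lacoste-Julien & Jaggi, 2015). The class also contains the primal-dual short steps of Martínez-Rubio & Pokutta (2025). It contains the follow-the-leader version of their optimistic algorithm when the regularizer is the indicator of $\mathcal X$ and the optional descent points are taken in the hull.

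The usual analysis bounds each squared step direction by $D^2$. This cannot be tight on average, since any $n$ points $w_i\in\mathcal X$ with mean $\bar w$ satisfy
$$\sum_i\|w_i-\bar w\|^2=\frac1n\sum_{i<j}\|w_i-w_j\|^2\le\frac{(n-1)D^2}2. \tag{2}$$
Using (2) halves the classical bound asymptotically, and gives the right baseline for comparison. The proof is in Appendix C.

**Proposition 2.2.** *Let $v_t$ be the LMO answer to $\nabla f(x_{t-1})$ and let $x_t=x_{t-1}+\frac2{t+1}(v_t-x_{t-1})$ for $t\ge1$. Then*
$$f(x_T)-f^*\le\Big(1+\frac{2\ln(T+1)}T\Big)\frac{LD^2}T.$$

To go further, we also use smoothness in the lower model. Take any points $y_1,\dots,y_T$ and positive weights $a_t$ summing to one. Set $g_t=\nabla f(y_t)/L$ and $W_T=\sum_ta_tg_t$, and define
$$\ell(u)=\sum_{t=1}^Ta_t\big[f(y_t)+\langle\nabla f(y_t),u-y_t\rangle\big]+\frac L2\sum_{t=1}^Ta_t\|g_t-W_T\|^2. \tag{3}$$
The first sum is the heavy-ball model. The second adds the variance of the observed gradients.

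We have $\ell(u)\le f(u)$ for every $u$. To see this, average the left inequality in (1) over the pairs $(u,y_t)$, and use that $W_T$ minimizes $g\mapsto\sum_ta_t\|g_t-g\|^2$. Consequently, for any $x_T\in\mathcal X$,
$$G_T:=f(x_T)-\min_{u\in\mathcal X}\ell(u)\ \ge\ f(x_T)-f^*. \tag{4}$$
Since $\ell$ is affine, its minimum is found with one LMO call.

## 3. An Optimal Frank-Wolfe algorithm

Fix $T\ge1$ and set
$$\theta=\frac\pi{2T+1},\qquad r_t=\frac{\cos((t+\frac12)\theta)}{\cos(\theta/2)},\qquad A_t=1-r_t\qquad(0\le t\le T).$$
The number $r_t$ is the weight not yet spent after iteration $t$. It decreases from $r_0=1$ to $r_T=0$. For $1\le t\le T$, define
$$a_t=A_t-A_{t-1}=2\tan(\theta/2)\sin(t\theta),\qquad \gamma_t=\frac{a_t}{A_t},\qquad \kappa_t=\frac1{1-r_t^2},$$
and let $\eta=3/(4\theta^2)$.

---

**Algorithm 1: Optimistic Frank-Wolfe with sine weights**

**Input:** $x_0\in\mathcal X$, $L$, $T$. Set $z_0=m_0=x_0$ and $U_0=W_0=h_0=k_0=0$.

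**For** $t=1,\dots,T$:

1. $y_t=(1-\gamma_t)x_{t-1}+\gamma_tz_{t-1}+\dfrac{r_t}{A_t}(k_{t-1}-h_{t-1})$
2. $g_t=\nabla f(y_t)/L$
3. $\zeta_t=\kappa_t\big[r_tA_{t-1}(g_t-h_{t-1})-a_t(m_{t-1}-z_{t-1})\big]$
4. $v_t\in\arg\min_{v\in\mathcal X}\langle g_t-\zeta_t,v\rangle$
5. $x_t=(1-\gamma_t)x_{t-1}+\gamma_tv_t$
6. $z_t=z_{t-1}-\eta a_t\zeta_t$ and $m_t=m_{t-1}+\frac1{t+1}(v_t-m_{t-1})$
7. $U_t=A_t(x_t-y_t+g_t)$ and $W_t=W_{t-1}+a_tg_t$
8. $h_t=\kappa_t(U_t+r_tW_t)$ and $k_t=\kappa_t(W_t+r_tU_t)$

**Return** $x_T$.

---

Line 5 is an ordinary FW step, so $x_T=\sum_ta_tv_t$ is feasible. The vector $h_t$ is the hint for the next scaled gradient. It can be written as
$$h_t=\frac1{1+r_t}\,(g_t+x_t-y_t)+\frac{r_t}{1+r_t}\,\frac{W_t}{A_t}.$$
It thus mixes the gradient at $x_t$ of the quadratic upper model of $f/L$ with the heavy-ball average. The point $m_t$ is the plain mean of $x_0,v_1,\dots,v_t$. The sequence $z_t$ runs online gradient descent on the corrections $\zeta_t$, which keeps their total cost at $O(LD^2/T^2)$.

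**Theorem 3.1.** *Let $f$ be convex and $L$-smooth on $\mathbb R^d$, and let $\mathcal X$ be compact and convex with Euclidean diameter at most $D$. For every $T\ge1$, Algorithm 1 and the gap (4) satisfy*
$$f(x_T)-f^*\le G_T\le\frac{\pi^2LD^2}{16}\cdot\frac{T+11/3}{(T+1/2)^2}.$$
*For $T\ge4$, the right side is at most $\pi^2LD^2/(16(T-3))$.*

The proof is in Appendix A, and we only explain here where the constant comes from. In the usual primal-dual analysis, the error of iteration $t$ is proportional to $a_t^2/(1-r_t)$. The variance term in (3) lets us replace this by $a_t^2/(1-r_t^2)$. Weights that equalize the errors make their sums approximately
$$\frac1T\Big(\int_0^1\frac{dr}{\sqrt{1-r}}\Big)^2=\frac4T\qquad\text{and}\qquad\frac1T\Big(\int_0^1\frac{dr}{\sqrt{1-r^2}}\Big)^2=\frac{\pi^2}{4T},$$
respectively. Each is multiplied by $L/2$ and by the variance bound $D^2/2$ from (2).

**Remark 3.2 (Composite objectives).** Let $\psi$ be closed and convex with domain $\mathcal X$. If Line 4 minimizes $L\langle g_t-\zeta_t,v\rangle+\psi(v)$, then Theorem 3.1 holds for $f+\psi$, with lower model $\ell+\psi$. The only change to the proof is given at the end of Appendix A.

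## 4. Lower bounds

### 4.1 Arbitrary algorithms

In the simplex instance, each oracle answer is a new orthogonal direction, and the error comes only from averaging too few of them. In our instance, each answer also reveals one coordinate of a hidden good point. All later vertices share that coordinate, so the oracle need not distinguish among them. Choosing the coordinates along a sine profile gives the same constant as in Theorem 3.1.

**Theorem 4.1.** *Let $T\ge0$, $L,D>0$ and $f(x)=\frac L2\|x\|^2$.*

*(a) For every deterministic algorithm with at most $T$ LMO calls, there is an instance with this objective in dimension $2T+3$ on which the output $\hat x$ is infeasible or satisfies*
$$f(\hat x)-f^*\ge\frac{\pi^2LD^2}{16(T+3)}.$$

*(b) For every randomized algorithm with at most $T$ LMO calls and every $\delta\in(0,1)$, there is an instance with this objective on which the same conclusion holds with probability at least $1-\delta$. Its dimension depends only on $T$ and $\delta$.*

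The proof is in Appendix B. Combining Theorems 3.1 and 4.1 gives the main result.

**Corollary 4.2.** *In the model of Section 2, for every $T\ge4$,*
$$\frac{\pi^2LD^2}{16(T+3)}\le\mathcal E(T)\le\frac{\pi^2LD^2}{16(T-3)}.$$
*For every $\varepsilon>0$, the least number of LMO calls that guarantees a feasible $\varepsilon$-minimizer in every dimension differs from $\lceil\pi^2LD^2/(16\varepsilon)\rceil$ by at most three.*

### 4.2 Hull methods

Algorithm 1 is not a hull method: $y_t$ can leave the hull, and $\zeta_t$ involves points as well as gradients. The next theorem shows that an optimal algorithm has to leave the class. In its instance, all gradients on the current hull are orthogonal to the vertices not yet found.

**Theorem 4.3.** *For every $T\ge2$ and $L,D>0$, there is an instance in dimension $T+1$ on which every hull method with at most $T$ LMO calls has error at least*
$$\big(1-4T^{-1/5}\big)\frac{LD^2}T.$$

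The proof is in Appendix C. Together with Proposition 2.2, it shows that the optimal worst-case error of hull methods is $(1+o(1))LD^2/T$.

**Remark 4.4 (Scope).** These are worst-case statements in high dimension, and they are compatible with faster convergence on particular sets. We do not determine the optimal constant for non-Euclidean norms or for algorithms that do not know $T$. We also leave open the case of arbitrary LMO directions combined with feasible gradient queries only.

## References

- Drori, Y. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 39, 2017.
- Drori, Y. and Taylor, A. B. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 184, 2020.
- Drori, Y. and Teboulle, M. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 145, 2014.
- Frank, M. and Wolfe, P. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 3, 1956.
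- Grimmer, B. and Liu, N. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
- Jaggi, M. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- Kim, D. and Fessler, J. A. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 159, 2016.
- Lacoste-Julien, S. and Jaggi, M. On the global linear convergence of Frank-Wolfe optimization variants. *NeurIPS*, 2015.
- Lan, G. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
- Lan, G. and Zhou, Y. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 26, 2016.
- Levitin, E. S. and Polyak, B. T. Constrained minimization methods. *USSR Comput. Math. Math. Phys.*, 6, 1966.
- Li, B., Sadeghi, A., and Giannakis, G. B. Heavy ball momentum for conditional gradient. *NeurIPS*, 2021.
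- Martínez-Rubio, D. and Pokutta, S. Beyond short steps in Frank-Wolfe algorithms. arXiv:2501.18773, 2025.
- Nesterov, Y. *Lectures on Convex Optimization*. Springer, 2018.
- Park, C., Park, J., and Ryu, E. K. Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Appl. Math. Optim.*, 88, 2023.
- Pokutta, S. Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590, 2026a.
- Pokutta, S. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621, 2026b.
- Taylor, A. B., Hendrickx, J. M., and Glineur, F. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 27, 2017.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Zhao, R. On the optimal linear minimization oracle complexity of active-hull methods for minimizing convex Hölder smooth functions. arXiv:2609.34101, 2026.

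## A. Proofs for the optimal FW algorithm

Dividing $f$ by $L$, we may assume $L=1$. Fix any $u\in\mathcal X$. We first bound the weights. We then prove two one-step inequalities, in which the quantity
$$S_t=\big\langle g_t,\ a_t(v_t-u)-(U_t-U_{t-1})\big\rangle$$
appears with opposite signs.

**Lemma A.1 (Weights).** *For $1\le t\le T$,*
$$\kappa_ta_t^2\le\theta^2\,\frac{T+1}T\cdot\frac t{t+1}\le\theta^2.$$

*Proof.* The identity $\cos^2\beta-\cos^2\alpha=\sin(\alpha-\beta)\sin(\alpha+\beta)$ gives
$$1-r_t^2=\frac{\sin(t\theta)\sin((t+1)\theta)}{\cos^2(\theta/2)},\qquad\text{so}\qquad \kappa_ta_t^2=4\sin^2(\theta/2)\,\frac{\sin(t\theta)}{\sin((t+1)\theta)}.$$
The function $s(x)=\sin(x)/x$ is log-concave on $(0,\pi)$, because $(\ln s)''=x^{-2}-\sin^{-2}x<0$. Hence $s(t\theta)/s((t+1)\theta)$ is nondecreasing in $t$. At $t=T$ it equals $(T+1)/T$, since $\sin(T\theta)=\sin((T+1)\theta)$. Finally, $4\sin^2(\theta/2)\le\theta^2$. ∎

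**Lemma A.2 (Function values).** *Let $\varphi_t=f(y_t)-\frac12\|g_t\|^2$ for $t\ge1$, and $\varphi_0=0$. Then*
$$A_t\varphi_t-A_{t-1}\varphi_{t-1}\le a_t\Big[f(y_t)+\langle g_t,u-y_t\rangle+\tfrac12\|g_t\|^2\Big]+S_t.$$

*Proof.* Let $p_t=y_t-g_t$ for $t\ge1$, and $p_0=0$. For $t\ge2$, the left inequality in (1) at $(y_{t-1},y_t)$ rearranges to
$$\varphi_t-\varphi_{t-1}\le\langle g_t,p_t-p_{t-1}\rangle.$$
Multiply by $A_{t-1}$ and add $a_t\varphi_t$. Since $A_0=0$, we obtain for all $t\ge1$
$$A_t\varphi_t-A_{t-1}\varphi_{t-1}\le a_t\big[\varphi_t+\langle g_t,u-p_t\rangle\big]+\langle g_t,\,A_tp_t-A_{t-1}p_{t-1}-a_tu\rangle.$$
The bracket equals the bracket in the statement. Line 7 gives $A_tp_t=A_tx_t-U_t$, and Line 5 gives $A_tx_t-A_{t-1}x_{t-1}=a_tv_t$. So the last inner product is $S_t$. ∎

For $t\ge1$, define the quadratic form
$$Q_t(U,W)=\frac{\kappa_t}2\big(\|U\|^2+\|W\|^2+2r_t\langle U,W\rangle\big).$$
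Let $\Phi_t=Q_t(U_t,W_t)$ and $\Phi_0=0$.

**Lemma A.3 (Potential).** *For $1\le t\le T$,*
$$\Phi_t-\Phi_{t-1}+S_t\le\frac{\kappa_ta_t^2}2\|v_t-m_{t-1}\|^2+\frac{\|z_{t-1}-u\|^2-\|z_t-u\|^2}{2\eta}.$$

*Proof.* Write $a,A,r,\kappa$ for the parameters at time $t$. Write $h,k,z,m$ for the vectors at time $t-1$. Set
$$\delta=g_t-h,\qquad w=v_t-z,\qquad e=aw+A\delta.$$

*Step 1: an identity for the potential.* Inverting Line 8 gives
$$U_{t-1}=h-r_{t-1}k,\qquad W_{t-1}=k-r_{t-1}h,\qquad \Phi_{t-1}=\tfrac12\|h\|^2+\tfrac12\|k\|^2-r_{t-1}\langle h,k\rangle.$$
These formulas also hold for $t=1$, where all terms vanish. By Lines 1 and 5, $A(x_t-y_t)=aw-r(k-h)$. Since $A+r=1$ and $r_{t-1}=r+a$, Line 7 becomes
$$U_t=(h-rk)+e,\qquad W_t=(k-rh)+a\delta.$$
At the point $(h-rk,\,k-rh)$, the form $Q_t$ has gradient $(h,k)$ and value $\Phi_{t-1}+a\langle h,k\rangle$. Expanding around this point,
$$\Phi_t-\Phi_{t-1}=a\langle h,k\rangle+\langle h,e\rangle+a\langle k,\delta\rangle+Q_t(e,a\delta).$$
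Also $\langle g_t,U_t-U_{t-1}\rangle=\langle h+\delta,\,ak+e\rangle$. Subtracting gives
$$\Phi_t-\Phi_{t-1}+S_t=Q_t(e,a\delta)-\langle\delta,e\rangle+a\langle g_t,v_t-u\rangle. \tag{5}$$

*Step 2: the quadratic terms.* Substitute $e=aw+A\delta$ and use $1/\kappa=A(1+r)$ and $A-a=A_{t-1}$. This yields
$$Q_t(e,a\delta)-\langle\delta,e\rangle=\frac{\kappa a^2}2\|w\|^2-\kappa a\,rA_{t-1}\langle\delta,w\rangle-\frac\kappa2A_{t-1}(A+a+2rA)\|\delta\|^2.$$
Let $\xi=rA_{t-1}\delta$ and $\nu=a(m-z)$, so that $\zeta_t=\kappa(\xi-\nu)$ by Line 3. Since $0\le r\le1$, we have $A+a+2rA\ge3r^2A_{t-1}$. Moreover,
$$a^2\|w\|^2=a^2\|v_t-m\|^2+2a\langle\nu,w\rangle-\|\nu\|^2.$$
Therefore
$$Q_t(e,a\delta)-\langle\delta,e\rangle\le\frac{\kappa a^2}2\|v_t-m\|^2-a\langle\zeta_t,w\rangle-\frac\kappa2\big(3\|\xi\|^2+\|\nu\|^2\big). \tag{6}$$

*Step 3: the oracle.* Line 4 gives
$$\langle g_t,v_t-u\rangle\le\langle\zeta_t,v_t-u\rangle. \tag{7}$$
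Write $v_t-u=w+(z-u)$ and use $z_t=z-\eta a\zeta_t$. Then
$$a\langle g_t,v_t-u\rangle\le a\langle\zeta_t,w\rangle+\frac{\|z-u\|^2-\|z_t-u\|^2}{2\eta}+\frac{\eta a^2}2\|\zeta_t\|^2. \tag{8}$$
By Cauchy-Schwarz, $\|\xi-\nu\|^2\le\frac43(3\|\xi\|^2+\|\nu\|^2)$. By Lemma A.1, $\eta\kappa a^2\le\frac34$. Hence
$$\frac{\eta a^2}2\|\zeta_t\|^2\le\frac\kappa2\big(3\|\xi\|^2+\|\nu\|^2\big).$$
Inserting (6) and (8) into (5) proves the lemma. ∎

**Proof of Theorem 3.1.** Add Lemmas A.2 and A.3 and sum over $t$. Since $A_T=1$,
$$\varphi_T+\Phi_T\le\sum_{t=1}^Ta_t\Big[f(y_t)+\langle g_t,u-y_t\rangle+\tfrac12\|g_t\|^2\Big]+\sum_{t=1}^T\frac{\kappa_ta_t^2}2\|v_t-m_{t-1}\|^2+\frac{\|x_0-u\|^2}{2\eta}.$$
Because $r_T=0$, we have $\Phi_T=\frac12\|U_T\|^2+\frac12\|W_T\|^2$. The right inequality in (1) gives
$$f(x_T)\le\varphi_T+\tfrac12\|x_T-y_T+g_T\|^2=\varphi_T+\tfrac12\|U_T\|^2.$$
Also $\sum_ta_t\|g_t\|^2-\|W_T\|^2=\sum_ta_t\|g_t-W_T\|^2$. It follows that
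$$f(x_T)-\ell(u)\le\sum_{t=1}^T\frac{\kappa_ta_t^2}2\|v_t-m_{t-1}\|^2+\frac{2\theta^2}3D^2. \tag{9}$$

Put $v_0=x_0$, so that $m_t$ is the mean of $v_0,\dots,v_t$. Adding $v_t$ to the list $v_0,\dots,v_{t-1}$ increases its sum of squared deviations from the mean by $\frac t{t+1}\|v_t-m_{t-1}\|^2$. By (2),
$$\sum_{t=1}^T\frac t{t+1}\|v_t-m_{t-1}\|^2=\sum_{t=0}^T\|v_t-m_T\|^2\le\frac{TD^2}2.$$
Lemma A.1 now bounds the right side of (9) by
$$\theta^2D^2\Big(\frac{T+1}4+\frac23\Big)=\frac{\pi^2D^2}{16}\cdot\frac{T+11/3}{(T+1/2)^2}.$$
Maximizing over $u\in\mathcal X$ gives the bound on $G_T$. The last claim follows from $(T+11/3)(T-3)\le(T+1/2)^2$. ∎

For Remark 3.2, divide $\psi$ by $L$ as well. The right side of (7) gains the term $\psi(u)-\psi(v_t)$. The right side of (9) then gains $\psi(u)-\sum_ta_t\psi(v_t)$, which is at most $\psi(u)-\psi(x_T)$ by convexity.

## B. Proofs for the general lower bound

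By scaling, we may take $f(x)=\frac12\|x\|^2$. It suffices to bound the ratio of the error to the squared diameter, because this ratio is unchanged when the set is dilated about the origin.

Let $\vartheta=\pi/(2T+4)$ and $s_t=\sin((t+1)\vartheta)/\sin\vartheta$ for $0\le t\le T+1$. For $0\le t\le T$, set
$$\omega_t=(t+\tfrac32)\vartheta,\qquad \Delta_t=s_{t+1}-s_t=\frac{\cos\omega_t}{\cos(\vartheta/2)}.$$
The numbers $\Delta_t$ lie in $(0,1)$ and decrease with $t$. Define
$$p_t=(s_ts_{t+1})^{-1/2},\qquad \alpha_t=\Delta_tp_t,\qquad \beta_t=s_{t+1}p_t.$$
Direct substitution gives
$$p_t\beta_t=\frac1{s_t},\qquad p_t\alpha_t=\frac1{s_t}-\frac1{s_{t+1}},\qquad \beta_t^2=1+\frac{\Delta_t}{s_t},\qquad(\beta_t-\alpha_t)^2=1-\frac{\Delta_t}{s_{t+1}}. \tag{10}$$
Let $\beta_{T+1}=\tau\in(0,1]$. Given orthonormal vectors $e_0,\dots,e_{T+1}$, put
$$w_t=\sum_{i<t}\alpha_ie_i+\beta_te_t\quad(0\le t\le T+1),\qquad H=\operatorname{conv}\{w_0,\dots,w_T\}.$$

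**Lemma B.1.** *All distances $\|w_i-w_j\|$ are at most $\sqrt2$. If $\tau$ is small enough, depending only on $T$, then*
$$\min_{x\in H}f(x)-f(w_{T+1})>\frac{\pi^2}{8(T+3)}.$$

*Proof.* Let $i<j\le T+1$. By (10) and the monotonicity of $\Delta_t$,
$$\begin{aligned}\|w_i-w_j\|^2&=(\beta_i-\alpha_i)^2+\sum_{i<l<j}\alpha_l^2+\beta_j^2\\&\le\Big(1-\frac{\Delta_i}{s_{i+1}}\Big)+\Delta_i\Big(\frac1{s_{i+1}}-\frac1{s_j}\Big)+\Big(1+\frac{\Delta_i}{s_j}\Big)=2.\end{aligned}$$
Here we used $\alpha_l^2=\Delta_l\,p_l\alpha_l$, and $\tau\le1$ in the case $j=T+1$.

Let $p=\sum_{t\le T}p_te_t$. By (10), $\langle p,w_t\rangle=1/s_0=1$ for all $t\le T$. Hence every $x\in H$ satisfies
$$f(x)\ge\langle p,x\rangle-\tfrac12\|p\|^2=1-\tfrac12\|p\|^2.$$
Telescoping gives $1=1/s_{T+1}+\sum_tp_t\alpha_t$, and $1/s_{T+1}=\sin\vartheta$. Since $f(w_{T+1})=\frac12\sum_t\alpha_t^2+\frac12\tau^2$, we get
$$f(x)-f(w_{T+1})\ge\sin\vartheta-\frac12\sum_{t=0}^T(p_t-\alpha_t)^2-\frac{\tau^2}2. \tag{11}$$

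Write $c=\cos(\vartheta/2)$. Then $s_ts_{t+1}=(c^2-\cos^2\omega_t)/\sin^2\vartheta$, so
$$(p_t-\alpha_t)^2=\frac{(1-\Delta_t)^2}{s_ts_{t+1}}=4\sin^2(\vartheta/2)\,\frac{c-\cos\omega_t}{c+\cos\omega_t}\le\vartheta^2\,\frac{1-\cos\omega_t}{1+\cos\omega_t}=\vartheta^2\tan^2(\omega_t/2).$$
The $\omega_t$ are midpoints of non-overlapping intervals of length $\vartheta$ in $[0,\pi/2]$. The function $\tan^2(\omega/2)$ is convex and nonnegative there. Therefore
$$\sum_{t=0}^T(p_t-\alpha_t)^2\le\vartheta\int_0^{\pi/2}\tan^2(\omega/2)\,d\omega=\vartheta\Big(2-\frac\pi2\Big).$$
Using $\sin\vartheta\ge\vartheta-\vartheta^3/6$, the right side of (11) is at least
$$\frac{\pi\vartheta}4-\frac{\vartheta^3}6-\frac{\tau^2}2=\frac{\pi^2}{8(T+2)}-\frac{\pi^3}{48(T+2)^3}-\frac{\tau^2}2.$$
This exceeds $\pi^2/(8(T+3))$ for small $\tau$, because $6(T+2)^2>\pi(T+3)$. ∎

Fix such a $\tau$. By adding unused calls, we may assume that the algorithm makes exactly $T$ of them.

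**Proof of Theorem 4.1(a).** Fix a unit vector $e_0\in\mathbb R^{2T+3}$ and give the algorithm $x_0=w_0$. When it submits its $t$-th direction $q_t$, choose a unit vector $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and to $q_1,\dots,q_t$. Answer with the minimizer of $\langle q_t,\cdot\rangle$ among $w_0,\dots,w_t$ that has the smallest index. When the algorithm returns $\hat x$, choose a unit vector $e_{T+1}$ orthogonal to $e_0,\dots,e_T$, to $q_1,\dots,q_T$, and to $\hat x$. Each choice imposes at most $2T+2$ linear conditions, so it is possible.

Let $\mathcal X=\operatorname{conv}\{w_0,\dots,w_{T+1}\}$, with the LMO that returns the minimizing $w_j$ of smallest index. For $j\ge t$, the vector $w_j-w_t$ lies in $\operatorname{span}\{e_t,\dots,e_{T+1}\}$, which is orthogonal to $q_t$. So this LMO gives exactly the answers above.

If $\hat x\in\mathcal X$, then $\langle\hat x,e_{T+1}\rangle=0$ forces $\hat x\in H$. By Lemma B.1, the error exceeds $\pi^2/(8(T+3))$, while the squared diameter is at most $2$. ∎

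**Proof of Theorem 4.1(b).** Work in dimension $1+(T+1)n$, with $n$ chosen below. Let $e_0$ be the first coordinate vector. Let $e_1,\dots,e_{T+1}$ be supported on disjoint blocks of $n$ further coordinates, with independent uniform entries $\pm n^{-1/2}$. Let $B$ be the unit ball. For $0<\sigma\le1/(T+1)$, set $x_0=w_0$ and
$$\mathcal X=\operatorname{conv}\bigcup_{j=0}^{T+1}\big(w_j+(T+1-j)\sigma B\big).$$
This set lies in $4B$ and has diameter at most $\sqrt2+2(T+1)\sigma$. Given $q$, the LMO selects the smallest index $j$ minimizing
$$\langle q,w_j\rangle-(T+1-j)\sigma\|q\|$$
and returns $w_j-(T+1-j)\sigma q/\|q\|$. For $q=0$ it returns $w_0$.

Consider a truncated run, in which the $t$-th call may select only indices $j\le t$. In this run, $q_t$ is independent of $e_t,\dots,e_{T+1}$, and $\hat x$ is independent of $e_{T+1}$. Let $P_t$ be the orthogonal projection onto $\operatorname{span}\{e_t,\dots,e_{T+1}\}$. For $t\ge1$ and any fixed $q$, we have $\mathbb E\|P_tq\|^2\le\|q\|^2/n$. By Markov's inequality and a union bound, with probability at least $1-(2T+1)/(n\sigma^2)$,
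$$\|P_tq_t\|\le\frac\sigma{\sqrt2}\|q_t\|\quad(1\le t\le T),\qquad|\langle\hat x,e_{T+1}\rangle|\le\sigma\|\hat x\|.$$

On this event, $\langle q_t,w_j-w_t\rangle\ge-\sigma\|q_t\|$ for $j>t$. So no index $j>t$ is preferred to $t$, and by induction the true run equals the truncated run.

Suppose also that $\hat x\in\mathcal X$. Write $\hat x=(1-\mu)x'+\mu w_{T+1}+b$ with $x'\in H$, $\mu\in[0,1]$ and $\|b\|\le(T+1)\sigma$. Taking the inner product with $e_{T+1}$ gives $\mu\tau\le(T+5)\sigma$. Hence
$$\|\hat x-x'\|\le\sqrt2\,(T+5)\sigma/\tau+(T+1)\sigma.$$
The function $f$ is $4$-Lipschitz on $4B$, and the inequality in Lemma B.1 is strict. So for small $\sigma$, depending only on $T$, the error of $\hat x$ is at least $\pi^2\operatorname{diam}(\mathcal X)^2/(16(T+3))$.

Take $n\ge(2T+1)/(\delta\sigma^2)$. The conclusion then holds with probability at least $1-\delta$ over the signs and the randomness of the algorithm. By averaging, it holds with at least this probability for some fixed choice of signs. ∎

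## C. Proofs for hull methods

**Proof of Proposition 2.2.** Let $\epsilon_t=f(x_t)-f^*$, $d_t=\|v_t-x_{t-1}\|$ and $\gamma=2/(t+1)$. Convexity and smoothness give $\epsilon_t\le(1-\gamma)\epsilon_{t-1}+\frac L2\gamma^2d_t^2$. Multiplying by $t(t+1)$ and summing,
$$T(T+1)\epsilon_T\le2L\sum_{t=1}^T\frac t{t+1}d_t^2.$$
Let $o$ be the mean of $v_1,\dots,v_T$. Expanding $\|x_t-o\|^2$ gives
$$\frac{t-1}{t+1}d_t^2=\|v_t-o\|^2+\frac{t-1}2\|x_{t-1}-o\|^2-\frac{t+1}2\|x_t-o\|^2.$$
Summed over $t$, the last two terms contribute a nonpositive amount. By (2), $\sum_t\frac{t-1}{t+1}d_t^2\le(T-1)D^2/2$. Also $\sum_td_t^2/(t+1)\le D^2\ln(T+1)$. Thus
$$T(T+1)\epsilon_T\le LD^2\big(T-1+2\ln(T+1)\big),$$
which implies the claim. ∎

**Proof of Theorem 4.3.** By scaling, it suffices to construct a $1$-smooth instance whose error divided by the squared diameter is at least $(1-4T^{-1/5})/T$.

*The instance.* Let $e_0,\dots,e_T$ be the standard basis of $\mathbb R^{T+1}$. Set
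$$n=T^{3/5},\qquad N=T^{4/5},\qquad \rho=1-\frac1n,\qquad b_k=\frac{1+\rho}{(1+n/N)(k+N)}.$$
For $0\le j,k\le T$, define
$$w_j=e_j+\frac1n\sum_{i>j}e_i,\qquad c_k=\sum_{i\le k}\rho^{k-i}e_i.$$
Summing geometric series shows that $\langle c_k,w_j\rangle=1$ for $j\le k$, and that $\|c_k\|^2\le n/(1+\rho)$. Put
$$K_t=\operatorname{conv}\{w_0,\dots,w_t\},\qquad C_t=\operatorname{conv}\{0,b_0c_0,\dots,b_tc_t\},$$
and take
$$\mathcal X=\operatorname{conv}\{w_0,\dots,w_T,0\},\qquad x_0=w_0,\qquad f(x)=\max_{g\in C_T}\Big\{\langle g,x\rangle-\tfrac12\|g\|^2\Big\}.$$
The LMO returns the first minimizer in the list $w_0,\dots,w_T,0$.

The function $f$ is convex. Its gradient is the Euclidean projection onto $C_T$, so it is $1$-smooth. Also $f\ge0=f(0)$, so $f^*=0$.

*Gradients on the hull.* We claim that $\nabla f(x)\in C_t$ for every $x\in K_t$. Let $g$ be the projection of $x$ onto $C_t$, and let $\lambda=\langle c_t,g\rangle\ge0$.

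Since $N\ge n$, we have $\rho b_s\le b_{s+1}$. Hence, for $s\le t$,
$$\langle c_t,b_sc_s\rangle=b_s\rho^{t-s}\|c_s\|^2\le\frac{b_tn}{1+\rho}.$$
The same bound holds for $\lambda$, because $g\in C_t$. By the definition of $b_t$,
$$\lambda\Big(1+\frac{t+N}n\Big)\le\frac{1+n/(t+N)}{1+n/N}\le1,\qquad\text{that is,}\qquad\frac\lambda n\le\frac{1-\lambda}{t+N}.$$

Now let $t<k\le T$. The vector $g$ is supported on coordinates $0,\dots,t$, so $\langle c_k,g\rangle=\rho^{k-t}\lambda$. Bernoulli's inequality gives
$$\langle c_k,x-g\rangle=1-\rho^{k-t}\lambda\le1-\lambda+\frac{(k-t)\lambda}n\le(1-\lambda)\frac{k+N}{t+N}=(1-\lambda)\frac{b_t}{b_k}.$$
Consequently,
$$\langle b_kc_k,x-g\rangle\le b_t(1-\lambda)=\langle b_tc_t,x-g\rangle\le\langle g,x-g\rangle.$$
The last step is the optimality condition for the projection onto $C_t$. So $g$ satisfies that condition at every generator of $C_T$, and $g=\nabla f(x)$. This proves the claim.

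*The run.* Suppose $H_t\subseteq K_t$ for some $t<T$. By the claim, the next direction of a hull method is supported on coordinates $0,\dots,t$. It therefore has value zero at each of $w_{t+1},\dots,w_T,0$, and the LMO returns one of $w_0,\dots,w_{t+1}$. Since $H_0=K_0$, induction shows that the output $\hat x$ lies in $K_T$.

*The error.* Choose $g=b_Tc_T$ in the definition of $f$, and write $\epsilon=T^{-1/5}$. Then
$$f(\hat x)\ge b_T\Big(1-\frac{b_Tn}2\Big),\qquad b_T=\frac{2-\epsilon^3}{T(1+\epsilon)^2},\qquad\frac{b_Tn}2\le\epsilon^2.$$
For $i<j$ we have $w_i-w_j=e_i+\frac1n\sum_{i<l<j}e_l-\rho e_j$, and also $\|w_j\|^2\le1+T/n^2$. So $\operatorname{diam}(\mathcal X)^2\le2+T/n^2=2+\epsilon$. Altogether,
$$\frac{f(\hat x)-f^*}{\operatorname{diam}(\mathcal X)^2}\ge\frac1T\cdot\frac{(1-\epsilon^3/2)(1-\epsilon^2)}{(1+\epsilon)^2(1+\epsilon/2)}\ge\frac{1-4\epsilon}T.$$
∎
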